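# Exactly Optimal Rebates for Scalar-Bid Allocation of a Divisible Good with Power Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much money must be wasted when one divisible good is allocated among $n\ge3$ agents by a scalar strategy Vickrey-Clarke-Groves mechanism with a power surrogate $\theta a^{1-\alpha}$, $0<\alpha<1$. Thirumulanathan et al. (2017) reduced the waste with linear rebates, computed numerically from a continuum of constraints. We allow arbitrary rebates and ask whether anything obstructs budget balance other than the profiles in which every bid is 0 or 1. We show that nothing else does. Among rebates that never run a deficit, the least worst-case ratio of retained surplus to surrogate welfare is exactly
$$(n-1)\left(\frac{\sum_{k\text{ odd}}\binom nk k^\alpha}{\sum_{k\text{ even}}\binom nk k^\alpha}-1\right).$$
It is attained by explicit rebates that are deterministic, anonymous and nonnegative. We also find the exact optimum relative to the Clarke revenue, the complete trade-off between these two criteria, and the exact optimum relative to the true welfare at Nash equilibrium. A by-product is the sharp comparison of expected $\ell_{1/\alpha}$ norms of nonnegative random vectors with the same $(n-1)$-dimensional marginals.

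## 1. Introduction

This paper is concerned with the money that is lost when strategic agents share a divisible good efficiently. Each agent sends one number to a social planner. The planner reads the number $\theta$ as the valuation $\theta a^{1-\alpha}$ for a share $a$, maximizes the sum of these surrogate valuations, and charges Clarke payments. The planner has no use for the revenue and returns what it can as rebates. To preserve incentives, an agent's rebate may depend only on the other agents' bids. We want the exact size of the part that cannot be returned. Two situations lead to this problem.

*Example 1.* Several operators jointly own a communication link. Their concave valuations for bandwidth are private, and the protocol carries one bid from each. The surrogate is only a device for interpreting bids, and the solution concept is Nash equilibrium. Any money left with the coordinator is a loss to the owners.

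*Example 2.* Several laboratories share a computer. Output is known to grow as the square root of machine time, but each laboratory's value per unit of output is private. With $\alpha=1/2$ the surrogates are the true valuations, and truthful bidding is a dominant strategy.

The scalar strategy Vickrey-Clarke-Groves (SSVCG) mechanism is due to Yang and Hajek (2007) and Johari and Tsitsiklis (2009). Rebates for it were introduced by Thirumulanathan et al. (2017), following the work of Chorppath et al. (2011) in the dominant strategy setting. Both rebate papers consider only rebates that are linear in the ordered bids, and compute the coefficients by sampling constraints. The optimum over all rebates was left undetermined.

More is known for indivisible goods. Moulin (2009) and Guo and Conitzer (2009) found worst-case optimal rebates for identical units, and Guo (2012) did so for heterogeneous items with unit demand. For a single item the optimal loss is $(n-1)/(2^{n-1}-1)$, and the optimal rebates are linear. Exact results are scarce when nonlinear rebates are needed. For the public project problem, Guo (2026) reports exact optima for at most five agents and proves an asymptotic result. Moulin (2010) bounds the imbalance of a nonlinear cost sharing rule, including for power cost functions.

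In the single-item problem, only profiles with bids in $\{0,1\}$ matter. The reason is that welfare and revenue are linear on the cone of ordered bids, which these profiles generate. For a divisible good this reason fails, and so Thirumulanathan et al. face a continuum of constraints. Yet the same *tied profiles* recur in their paper. They are used to simplify voluntary participation, they are added by hand to the sampled constraints, and one of them is identified as the worst case for power surrogates without rebates. This suggests a question. *If the rebates may be arbitrary, do the tied profiles alone determine the least possible surplus?*

We answer yes, for every $n\ge3$ and every $\alpha\in(0,1)$. We (1) characterize the attainable pairs of guarantees under Moulin's criterion and the Guo-Conitzer criterion by a single inequality on tied profiles, (2) attain every such pair with explicit rebates that satisfy voluntary participation, and (3) deduce the exact loss relative to the true equilibrium welfare. We know of no earlier exact solution, for general $n$, of a worst-case rebate problem with a divisible good and strictly concave valuations.

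Three ingredients are borrowed. The lower bound is an alternating sum over a cube, as in Walker (1980). The binomial telescoping in our rebates comes from the single-item mechanisms cited above. The representation of an $\ell_{1/\alpha}$ norm as an expected maximum is classical, and underlies the discrete choice interpretation of CES demand (Anderson et al., 1987). The new ingredient is a family of nonnegative functions that extends a solution on the tied profiles to all profiles with no loss in either criterion.

Section 2 describes the mechanism. Section 3 states the design problem and derives a necessary condition from tied profiles. Section 4 constructs the rebates. Section 5 proves a general inequality, which Section 6 applies to show that the necessary condition is sufficient. Section 7 discusses consequences and extensions.

## 2. The setting

### 2.1. The SSVCG mechanism with a power surrogate

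Throughout, $n\ge3$ and $0<\alpha<1$. There is one unit of the good. Agent $i$ has valuation $v_i$ on $[0,1]$ and quasi-linear utility. We use the assumption of Thirumulanathan et al. (2017).

**Assumption 1.** Every $v_i$ is concave, strictly increasing and continuously differentiable, and $v_i(0)=0$. The derivative at 0 may be infinite, and it is infinite for at least two agents.

For a bid profile $\theta\in\mathbb R_+^n$, put
$$w_i=\theta_i^{1/\alpha},\qquad W=\sum_i w_i .$$
If $W=0$, nothing is allocated. Otherwise $\sum_i\theta_ia_i^{1-\alpha}$ is maximized by $a_i=w_i/W$. Agent $i$ pays
$$(W-w_i)^\alpha\left[1-(1-a_i)^{1-\alpha}\right]-r_i(\theta_{-i}).\tag{1}$$
The first term is her Clarke payment and $r_i$ is her rebate. The surrogate welfare and the total Clarke revenue are
$$\sigma(\theta)=W^\alpha=\|\theta\|_{1/\alpha},\qquad p(\theta)=\sum_i(W-w_i)^\alpha-(n-1)W^\alpha.\tag{2}$$

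Rebates do not affect the equilibria. The next lemma is a special case of the known equilibrium conditions for SSVCG mechanisms. It shows in particular that every equilibrium is efficient.

**Lemma 1.** *Under Assumption 1, $\theta$ is a Nash equilibrium if and only if at least two bids are positive and $v_i'(a_i)\le(1-\alpha)\sigma(\theta)$ for every $i$, with equality when $a_i>0$.*

*Proof.* If $W-w_i>0$, agent $i$ can obtain any share in $[0,1)$. By (1), her utility is concave in that share, and her marginal payment is $(1-\alpha)(W-w_i)^\alpha(1-a_i)^{-\alpha}=(1-\alpha)\sigma$. So the stated condition characterizes her best response. If no bid is positive, any agent gains by bidding. If exactly one is positive, some other agent has $v_i'(0)=\infty$ and gains by bidding. ∎

### 2.2. Requirements on the rebates

The retained surplus is
$$\Delta(\theta)=p(\theta)-\sum_ir_i(\theta_{-i}).$$
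The two standard requirements are the following.

**(F) Feasibility:** $\Delta(\theta)\ge0$ for every $\theta$.

**(VP) Voluntary participation:** every agent has nonnegative utility at every Nash equilibrium.

An agent who bids zero has utility $r_i(\theta_{-i})$. Hence nonnegative rebates imply (VP).

## 3. Design criteria leading to a necessary condition

### 3.1. Two worst-case criteria

Moulin's criterion, which Thirumulanathan et al. adopt, is the least $t$ such that $\Delta\le t\sigma$ everywhere. The Guo-Conitzer criterion is the least $u$ such that $\Delta\le up$ everywhere. We treat them together through the constraint
$$\textbf{(W)}\qquad \Delta(\theta)\le t\,\sigma(\theta)\quad\text{and}\quad\Delta(\theta)\le u\,p(\theta)\qquad\text{for every }\theta .$$
Here $t,u\ge0$. One of them may be $\infty$, in which case the corresponding bound is dropped from (W) and from every minimum below.

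### 3.2. Restriction to tied profiles

Let $e_k$ be the profile with $k$ ones followed by zeros. Then
$$\sigma(e_k)=k^\alpha,\qquad p_k:=p(e_k)=k(k-1)^\alpha-(k-1)k^\alpha .$$

**Lemma 2.** *For $k\ge2$, the sequences $k^\alpha/(k-1)$ and $p_k/(k-1)$ are positive and decreasing. The sequence $p_k/k^\alpha$ increases strictly to $1-\alpha$.*

*Proof.* We have
$$\frac{k^\alpha}{k-1}=\frac k{k-1}\,k^{\alpha-1},\qquad \frac{p_k}{k-1}=(1-\alpha)\int_0^1\frac{k}{k-z}\,(k-z)^{\alpha-1}\,dz,$$
and the factors that involve $k$ are positive and decreasing in $k$. With $z=1/k$, we have $p_k/k^\alpha=1-[1-(1-z)^\alpha]/z$. The function $1-(1-z)^\alpha$ is strictly convex, vanishes at 0 and has slope $\alpha$ there. This gives the last claim. ∎

Let $E$ be the set of even integers in $\{2,\dots,n\}$, and define
$$A=\sum_{k=1}^n(-1)^{k-1}\binom nk k^\alpha .$$

**Proposition 3.** *If some rebate functions satisfy (F) and (W) on $(0,\infty)^n$, then*
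$$\sum_{k\in E}\binom nk\min\{tk^\alpha,\,up_k\}\ \ge\ (n-1)A.\tag{3}$$

*Proof.* For $S\subseteq\{1,\dots,n\}$, let $\theta^S$ equal 1 on $S$ and $\varepsilon>0$ elsewhere. By (2), $\Delta+(n-1)\sigma$ is a sum of functions that each omit one coordinate. Its alternating sum over the $\theta^S$ therefore vanishes:
$$\sum_S(-1)^{|S|}\Delta(\theta^S)=(n-1)\sum_S(-1)^{|S|-1}\sigma(\theta^S).$$
On the left, drop the odd sets using (F) and bound the even sets using (W). Then let $\varepsilon\downarrow0$ and use the continuity of $\sigma$ and $p$. ∎

This argument does not require the rebates to be anonymous or continuous, or to satisfy (VP).

## 4. A reformulation and the rebate functions

### 4.1. Exponential clocks

Let $T_1,\dots,T_n$ be independent exponential random variables with mean 1, which we call *clocks*. On $(0,\infty)$ define the measure
$$\nu(d\tau)=\frac{\alpha}{\Gamma(1-\alpha)}\,\tau^{-1-\alpha}\,d\tau,\qquad\text{so that}\qquad\int(1-e^{-\tau z})\,\nu(d\tau)=z^\alpha\quad(z\ge0).\tag{4}$$
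Let $\mu$ be the product of $\nu$ and the law of the clocks. Call agent $i$ *active* if $T_i\le\tau w_i$. Let $K$ be the number of active agents, and put
$$P_k(\theta)=\mu(K=k),\qquad 1\le k\le n .$$

By (4), $\mu(K\ge1)=\sigma(\theta)$. If $K_{-i}$ counts the active agents other than $i$, then
$$\sum_i\mathbf 1\{K_{-i}\ge1\}-(n-1)\mathbf 1\{K\ge1\}=\mathbf 1\{K\ge2\}.$$
Integrating this identity, and separately expanding $(1-e^{-\tau})^n$, we obtain
$$p=\sum_{k=2}^nP_k,\qquad A=\int(1-e^{-\tau})^n\,\nu(d\tau)=P_n(e_n)>0.\tag{5}$$

**Remark 1.** Equivalently, $\sigma$ and $p$ are the expected highest and second highest of the perturbed bids $\theta_iT_i^{-\alpha}/\Gamma(1-\alpha)$. Averaging the optimal single-item rebates over the clocks thus guarantees the ratio $(n-1)/(2^{n-1}-1)$. By Corollary 10, this guarantee misses the optimum by a factor of order $(n\ln n)^\alpha$. The perturbation separates agents whose bids are tied, and the next construction avoids this.

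### 4.2. Interpolation between tied profiles

Let $I$ and $J$ be the agents with the largest and second largest clocks. These indices do not depend on the bids. For $2\le k\le n$, define
$$Q_k(\theta)=\mu(K=k,\ I\text{ and }J\text{ are active}),\qquad L_k(\theta)=\frac{n(n-1)}{k(k-1)}\cdot\frac{Q_k(\theta)}{A}.\tag{6}$$
Changing one bid by $\delta$ changes the active set only on a set of $\mu$-measure $|\delta|$. So $P_k$ and $L_k$ are Lipschitz. They are also symmetric in the bids. Write $\theta^{i}$ for $\theta$ with its $i$th coordinate replaced by zero.

**Lemma 4.**

(a) *$L_k(e_j)=\mathbf 1\{j=k\}$.*

(b) *$0\le AL_k\le P_k$, and $AL_n=P_n$.*

(c) *For $X\in\{P,L\}$ and $2\le k\le n-1$,*
$$\sum_iX_k(\theta^i)=(n-k)X_k(\theta)+(k+1)X_{k+1}(\theta).$$

(d) *At any profile with a zero bid, $(n-2)(P_{n-1}-AL_{n-1})\le P_{n-2}$.*

*Proof.* (a) At $e_j$, if $I$ is active then all clocks are at most $\tau$, and so $K=j$. The pair $(I,J)$ is uniformly distributed and independent of the value of the largest clock. Hence, by (5), $Q_j(e_j)=\frac{j(j-1)}{n(n-1)}A$.

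(b) Fix $\tau$ and condition on the active set being $S$, where $|S|=k$. The clocks remain independent. Those in $S$ are stochastically no larger than a mean-one exponential, and the others are stochastically no smaller. The event $\{I,J\in S\}$ is increasing in the clocks in $S$ and decreasing in the others. Its conditional probability is therefore at most its probability for identically distributed clocks, which is $\frac{k(k-1)}{n(n-1)}$. This gives $AL_k\le P_k$. For $k=n$ the event is certain.

(c) Setting $\theta_i=0$ deletes $i$ from the active set. A set of size $k$ is unchanged by $n-k$ of these deletions, and a set of size $k+1$ is reduced by $k+1$ of them. This proves the identity for $P$. For $Q$, the deleted agent must differ from $I$ and $J$, so
$$\sum_iQ_k(\theta^i)=(n-k)Q_k(\theta)+(k-1)Q_{k+1}(\theta).$$
Substituting (6) gives the identity for $L$.

(d) Say $\theta_n=0$. For $1\le j\le n$, let $\mathcal E_j$ be the event that agents $1,\dots,n-1$ are all active and $j\notin\{I,J\}$. Then $\sum_j\mu(\mathcal E_j)=(n-2)P_{n-1}$ and $\mu(\mathcal E_n)=Q_{n-1}$.

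For $j<n$, exchanging $T_j$ and $T_n$ preserves $\mu$. It maps $\mathcal E_j$ into the union of $\mathcal E_n$ and the event that the active set is exactly $\{1,\dots,n-1\}\setminus\{j\}$. The latter events are disjoint for different $j$, and their total measure is $P_{n-2}$. Thus
$$(n-2)P_{n-1}\le nQ_{n-1}+P_{n-2}.$$
Finally, $nQ_{n-1}=(n-2)AL_{n-1}$ by (6). ∎

### 4.3. The rebates and the (F) constraint

Choose numbers $d_k\ge0$, $k\in E$, such that
$$\sum_{k\in E}\binom nkd_k=(n-1)A.\tag{7}$$
The number $d_k$ will be the surplus retained at $e_k$. Put
$$\gamma_k=\frac1{(n-1)A}\sum_{j\in E,\ j\le k}\binom njd_j,$$
so that $0=\gamma_1\le\dots\le\gamma_n=1$. Our rebate is
$$r_i(\theta_{-i})=\frac1n\sum_{k=2}^{n-1}\left[P_k(\theta^i)+(-1)^k\,\frac{n-1}{\binom{n-1}k}\Big(P_k(\theta^i)-\gamma_kAL_k(\theta^i)\Big)\right].\tag{8}$$
It does not depend on $\theta_i$, and it is anonymous and Lipschitz. It is deterministic, since the clocks have been integrated out.

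**Proposition 5.** *Under the rebates (8),*
$$\Delta(\theta)=\sum_{k\in E}d_kL_k(\theta)\qquad\text{for every }\theta.$$
*In particular, (F) holds.*

*Proof.* Let $X\in\{P,L\}$. For any $c_2,\dots,c_{n-1}$, with $c_1=c_n=0$, Lemma 4(c) gives
$$\sum_i\sum_{k=2}^{n-1}c_kX_k(\theta^i)=\sum_{k=2}^n\big[(n-k)c_k+kc_{k-1}\big]X_k(\theta).$$
If $c_k=(-1)^k\frac{n-1}{n}\beta_k/\binom{n-1}k$ for $2\le k\le n-1$, the bracket equals
$$(-1)^k(n-1)\,\frac{\beta_k-\beta_{k-1}}{\binom nk},\qquad\text{where }\beta_1=\beta_n=0 .$$
Now sum the three parts of (8) over $i$.

- The first has $X=P$ and $c_k=1/n$. By (5), it contributes $p-\frac2nP_2$.
- The second has $X=P$ and $\beta_k=1$. It contributes $\frac2nP_2-(-1)^n(n-1)P_n$.
- The third has $X=L$ and $\beta_k=-A\gamma_k$. Since $\gamma_n=1$, it contributes $-\sum_{k\in E}d_kL_k+(-1)^n(n-1)AL_n$.

As $AL_n=P_n$, the total rebate is $p-\sum_{k\in E}d_kL_k$. ∎

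### 4.4. The (VP) constraint

**Proposition 6.** *If $d_k/(k-1)$ is nonincreasing on $E$, the rebates (8) are nonnegative.*

*Proof.* All functions in this proof are evaluated at $\theta^i$. Let $R_k$ be the $k$th bracket in (8). Lemma 4(b) gives $0\le P_k-\gamma_kAL_k\le P_k$. Therefore $R_k\ge P_k$ for even $k$. For odd $k\le n-2$, we have $\binom{n-1}k\ge n-1$, and so $R_k\ge0$. This settles the case of odd $n$.

Let $n\ge4$ be even. Only $R_{n-1}$ can be negative. By hypothesis $d_{n-2}\ge\frac{n-3}{n-1}d_n$, so (7) yields
$$(n-1)A\ \ge\ d_n+\binom n2d_{n-2}\ \ge\ \frac{(n-1)(n-2)}2\,d_n\ \ge\ (n-1)d_n .$$
Hence $1-\gamma_{n-1}=d_n/((n-1)A)\le1/(n-1)$. By Lemma 4(d),
$$R_{n-1}=(n-1)\gamma_{n-1}AL_{n-1}-(n-2)P_{n-1}\ \ge\ (n-2)(AL_{n-1}-P_{n-1})\ \ge\ -P_{n-2}.$$
Since $n-2$ is even, $R_{n-2}\ge P_{n-2}$. Thus $R_{n-2}+R_{n-1}\ge0$. ∎

## 5. An inequality for mixed Bernoulli sums

It remains to verify (W). This requires an upper bound on the expectation of a convex function of a Bernoulli sum, for which Jensen's inequality points the wrong way. We first prove a suitable bound in general form. Its proof uses the symmetrization familiar from Chebyshev's association inequality.

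For $s>0$ and $x\in[0,1]$, put
$$b(s)=1-e^{-s},\qquad q(s,x)=\frac{1-e^{-sx}}{1-e^{-s}}\in[0,1].$$
The function $q$ is nondecreasing in $s$. Indeed, for $x>0$,
$$s\,\partial_s\ln q=\frac{sx}{e^{sx}-1}-\frac s{e^s-1}\ge0 .$$

**Theorem 7.** *Let $\pi$ and $\lambda$ be probability measures on $(0,\infty)$ with $\lambda(ds)=b(s)\phi(s)\pi(ds)$, where $\phi\ge0$ is nondecreasing. Let $f(z)=\int e^{-zs}\pi(ds)$. Given $x_1,\dots,x_m\in[0,1]$, let $B(s)$ be a sum of independent Bernoulli variables with means $q(s,x_1),\dots,q(s,x_m)$. Then*
$$\int\mathbb E f(B(s))\,\lambda(ds)\ \le\ f(x_1+\dots+x_m).$$

*Proof.* Put $\Phi(\beta,s)=\prod_l(1-\beta q(s,x_l))$. Then
$$\mathbb Ee^{-s'B(s)}=\Phi(b(s'),s),\qquad e^{-s'\sum_lx_l}=\Phi(b(s'),s').$$
So the right side of the claim minus the left side equals
$$\iint\big[\Phi(b(s'),s')-\Phi(b(s'),s)\big]\,b(s)\phi(s)\,\pi(ds)\,\pi(ds').\tag{9}$$
For $s'<s$, telescoping the products gives
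$$D_{s',s}(\beta):=\frac{\Phi(\beta,s')-\Phi(\beta,s)}\beta=\sum_l\big(q(s,x_l)-q(s',x_l)\big)\prod_{j<l}\big(1-\beta q(s,x_j)\big)\prod_{j>l}\big(1-\beta q(s',x_j)\big).$$
This is nonnegative and nonincreasing in $\beta\in(0,1]$. The diagonal contributes nothing to (9). Pairing $(s,s')$ with $(s',s)$ turns (9) into
$$\iint_{s'<s}b(s)b(s')\Big[\phi(s)D_{s',s}(b(s'))-\phi(s')D_{s',s}(b(s))\Big]\pi(ds)\,\pi(ds').$$
The bracket is nonnegative because $\phi(s)\ge\phi(s')$ and $b(s')<b(s)$. ∎

## 6. An application to the worst-case constraint

By Lemma 4(a), the sums $\sum_kk^\alpha L_k$ and $\sum_kp_kL_k$ agree with $\sigma$ and $p$, respectively, at $e_2,\dots,e_n$. Theorem 7 lets us show that they never exceed these functions.

**Theorem 8.** *For every $\theta\in\mathbb R_+^n$,*
$$\text{(a)}\quad\sum_{k=2}^nk^\alpha L_k(\theta)\le\sigma(\theta),\qquad\qquad\text{(b)}\quad\sum_{k=2}^np_kL_k(\theta)\le p(\theta).$$

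*Proof.* See Appendix B. ∎

Our main result follows.

**Theorem 9.** *Let $n\ge3$ and $0<\alpha<1$. For the surrogate $\theta a^{1-\alpha}$, rebates satisfying (F) and (W) exist if and only if*
$$\sum_{k\in E}\binom nk\min\{tk^\alpha,\,up_k\}\ \ge\ (n-1)A .$$
*When they exist, they can be taken of the form (8) and nonnegative. They are then deterministic, anonymous and Lipschitz, and satisfy (VP).*

*Proof.* Necessity is Proposition 3. For sufficiency, let $d_k=\kappa\min\{tk^\alpha,up_k\}$, with $\kappa\in(0,1]$ chosen so that (7) holds. By Lemma 2, $d_k/(k-1)$ is nonincreasing. The rebates (8) are therefore nonnegative by Proposition 6, and satisfy (F) by Proposition 5. Since every $L_k$ is nonnegative, Theorem 8 gives
$$\Delta=\sum_{k\in E}d_kL_k\le t\sum_{k=2}^nk^\alpha L_k\le t\sigma,\qquad \Delta\le u\sum_{k=2}^np_kL_k\le up .\qquad∎$$

**Corollary 10.** *Among all feasible rebates, with or without (VP), the optimal values of Moulin's criterion and of the Guo-Conitzer criterion are, respectively,*
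$$t^*=\frac{(n-1)A}{\sum_{k\in E}\binom nkk^\alpha},\qquad u^*=\frac{(n-1)A}{\sum_{k\in E}\binom nkp_k}.$$
*They are attained by (8) with $d_k=t^*k^\alpha$ and $d_k=u^*p_k$, respectively. A single mechanism attains both if and only if $n=3$. For fixed $\alpha$, as $n\to\infty$,*
$$t^*\sim\frac{n}{2^{n-1}\,\Gamma(1-\alpha)}\left(\frac2{n\ln n}\right)^{\alpha},\qquad u^*\sim\frac{t^*}{1-\alpha}.$$

*Proof.* The formulas follow from Theorem 9 with $u=\infty$ or $t=\infty$. The pair $(t^*,u^*)$ satisfies (3) exactly when $t^*k^\alpha=u^*p_k$ for all $k\in E$. By Lemma 2, this happens exactly when $E=\{2\}$.

For the asymptotics, substitute $\tau=z\ln n$ in (5) to get
$$A(\ln n)^\alpha=\int(1-n^{-z})^n\,\nu(dz).$$
The integrand is at most 1, and it tends to $\mathbf 1\{z>1\}$ for $z\ne1$. For $z\le1/2$ it is at most $z(\ln n)e^{-(n-1)/\sqrt n}$, which is bounded by a constant times $z$. By dominated convergence, $A(\ln n)^\alpha\to1/\Gamma(1-\alpha)$.

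The weights $2^{1-n}\binom nk$ on even $k$ form a probability distribution under which $k/n\to1/2$ in probability. With Lemma 2, the two denominators are therefore asymptotic to $2^{n-1}(n/2)^\alpha$ and $(1-\alpha)2^{n-1}(n/2)^\alpha$. ∎

Since $A$ is the odd binomial sum minus the even one, $t^*$ is the expression in the abstract. As $\alpha\downarrow0$, both $t^*$ and $u^*$ tend to the single-item value $(n-1)/(2^{n-1}-1)$.

**Remark 2.** Suppose, as in Example 2, that the true valuations are known to have the form $\theta_ia^{1-\alpha}$. On a convex domain of valuations, every efficient strategy-proof mechanism is a Groves mechanism (Holmström, 1979). Its payments therefore have the form (1). So $t^*$ is the least worst-case fraction of welfare lost by any efficient, strategy-proof and feasible mechanism on this domain.

## 7. Discussion

### 7.1. Summary

For one divisible good and a power surrogate, any pair of worst-case guarantees that is achievable with bids in $\{0,1\}$ is achievable with arbitrary bids. The optimal mechanisms (8) balance the budget at tied profiles with an odd number of positive bids, and meet their bound at those with an even number. Voluntary participation costs nothing. Unlike in the single-item auction, the two criteria require different mechanisms once $n\ge4$.

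### 7.2. Performance of the optimal rebates

For $\alpha=1/2$, Corollary 10 gives the following rounded values.

| $n$ | 3 | 5 | 10 |
|---|---|---|---|
| $\Delta/\sigma$ at $e_n$ without rebates | 0.449 | 0.472 | 0.487 |
| $t^*$ | 0.231 | 0.0687 | 0.00280 |
| $u^*$ | 0.557 | 0.158 | 0.00597 |

For comparison, consider linear rebates. Under (F) and (VP), they have no constant term and put no weight on the highest of the other bids (Thirumulanathan et al., 2017, Lemma 3). At $(1,z,0,\dots,0)$ with $z\le1$, the total rebate is then proportional to $z$. Feasibility at $z=1$ bounds it by $(2-2^\alpha)z$, so
$$\Delta\ge1+(2^\alpha-1)z-\sigma .$$
For $\alpha=1/2$ and $z=\sqrt2-1$, this gives $\Delta/\sigma>0.082$ for every $n$.

### 7.3. Optimality relative to true welfare

In Example 1, $\sigma$ is only a proxy for welfare. Define the *true loss* of feasible rebates to be the supremum of $\Delta(\theta)/\sum_iv_i(a_i)$ over all valuations satisfying Assumption 1 and all their Nash equilibria $\theta$.

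**Corollary 11.** *The least true loss is $t^*/(1-\alpha)$. It is attained by (8) with $d_k=t^*k^\alpha$.*

*Proof.* At an equilibrium, concavity and Lemma 1 give
$$\sum_iv_i(a_i)\ge\sum_ia_iv_i'(a_i)=(1-\alpha)\sigma(\theta).$$
This proves the upper bound.

Conversely, fix $\theta\in(0,\infty)^n$, with allocation $(a_i)$, and fix $\eta\in(0,1)$. By Lemma 1, $\theta$ is an equilibrium for
$$v_i(a)=(1-\alpha)\,\sigma(\theta)\,\frac{a_i^\eta\,a^{1-\eta}}{1-\eta}.$$
The true welfare there is $(1-\alpha)\sigma(\theta)/(1-\eta)$. Letting $\eta\downarrow0$, we see that a true loss of $\ell$ forces $\Delta\le\ell(1-\alpha)\sigma$ on $(0,\infty)^n$. Proposition 3 then gives $\ell(1-\alpha)\ge t^*$. ∎

The limit $\alpha\uparrow1$ corresponds to the logarithmic surrogate. Here the bids are the $w_i$, the allocation is the proportional rule $a_i=w_i/W$ of Kelly (1997), and the Clarke payment is $-(W-w_i)\ln(1-a_i)$, read as zero when $w_i=W$.

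**Corollary 12.** *For the logarithmic surrogate and $n\ge3$, the least true loss of feasible rebates is*
$$\tilde t=\frac{n-1}{n\,2^{n-2}}\sum_{k=2}^n(-1)^k\binom nkk\ln k,$$
*and it is attained by nonnegative rebates.*

*Proof.* The sum $A$ vanishes at $\alpha=1$, and $\sum_{k\in E}\binom nkk=n2^{n-2}$. Hence $t^*/(1-\alpha)\to\tilde t$ as $\alpha\uparrow1$.

Take (8) with $d_k=t^*k^\alpha$, hold $w$ fixed, divide all payments by $1-\alpha$, and let $\alpha\uparrow1$. The Clarke payments converge to the logarithmic ones, and the $\gamma_k$ converge. The density of $\nu/(1-\alpha)$ tends to $\tau^{-2}$. Every event in (8) has $K\ge2$, and so has probability $O(\min\{1,\tau^2\})$ at a given $\tau$. The rebates therefore converge, by dominated convergence. The limits are nonnegative and satisfy $0\le\Delta\le\tilde tW$.

For arbitrary rebates, $\Delta-(n-1)W\ln W$ is a sum of functions that each omit one coordinate. The proof of Proposition 3 thus shows that $0\le\Delta\le tW$ on $(0,\infty)^n$ forces $t\ge\tilde t$. Finally, the marginal payment is now $W$. So the proofs of Lemma 1 and Corollary 11 apply with $W$ in place of $(1-\alpha)\sigma$. ∎

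### 7.4. A sharp inequality for random vectors

**Corollary 13.** *Let $n\ge3$ and $0<\alpha<1$. Let $X$ and $Y$ be integrable random vectors in $\mathbb R_+^n$ such that $X_{-i}$ and $Y_{-i}$ have the same law for every $i$. Then*
$$\mathbb E\|X\|_{1/\alpha}\ \le\ \frac{\sum_{k\text{ odd}}\binom nkk^\alpha}{\sum_{k\text{ even}}\binom nkk^\alpha}\ \mathbb E\|Y\|_{1/\alpha},$$
*and the constant is best possible.*

*Proof.* With the rebates (8) that attain $t^*$, the function $g=(n-1)\sigma+\Delta$ satisfies $(n-1)\sigma\le g\le(n-1+t^*)\sigma$. It is a sum of Lipschitz functions that each omit one coordinate, so $\mathbb Eg(X)=\mathbb Eg(Y)$. This gives the inequality with constant $1+t^*/(n-1)$, which is the stated ratio. Equality holds when $X$ and $Y$ are uniform on the 0-1 vectors of odd and of even weight, respectively. ∎

### 7.5. Possible extensions

Our results optimize the rebates for a given power or logarithmic surrogate. They do not compare these surrogates with other families, or with mechanisms outside the SSVCG class. The argument of Proposition 3 applies to any surrogate $\theta U(a)$ with $U$ continuous, concave and increasing and $U(0)=0$. It would be interesting to know for which $U$ the resulting bound is attained.

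Our construction uses (4), and hence the fact that welfare depends on the bids only through $W$. This fails in a network with several binding links, where a different representation would be needed.

## Appendix A. An elementary comparison

For $m\ge0$, define the finite measure
$$\rho_m(ds)=\frac{b(s)^m\,e^{-s}s^{-\alpha}}{\Gamma(1-\alpha)}\,ds,$$
and let $\pi_m$ be $\rho_m$ normalized to have mass one. Then $\pi_0=\rho_0$, and
$$\int e^{-zs}\rho_0(ds)=(1+z)^{\alpha-1},\qquad\int e^{-zs}\rho_1(ds)=(1+z)^{\alpha-1}-(2+z)^{\alpha-1}.\tag{10}$$

**Lemma 14.** *For $x\in[0,1]$ and $0\le Y\le n-2$,*
$$F(x):=\int q(s,x)^{n-1}\pi_{n-1}(ds)\ \le\ G(x):=\frac{(1+Y)^{\alpha-1}-(1+Y+x)^{\alpha-1}}{(1+Y)^{\alpha-1}-(2+Y)^{\alpha-1}}.$$

*Proof.* The measure $\pi_{n-1}$ has a decreasing density with respect to the probability measure $nb(s)^{n-1}e^{-s}ds$, and is therefore stochastically smaller than it. Since $q$ is nondecreasing in $s$,
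$$F(x)\le n\int_0^\infty(1-e^{-sx})^{n-1}e^{-s}ds=\prod_{l=1}^{n-1}\frac{(l+1)x}{1+lx}.\tag{11}$$
For the equality, note that the integral is the probability that $n-1$ independent exponentials of rate $x$ all precede one of rate 1. This probability is $\prod_{l=1}^{n-1} lx/(1+lx)$. Every factor in (11) is at most 1.

The function $G$ is the distribution function of the density on $[0,1]$ proportional to $(1+Y+x)^{\alpha-2}$. This density is decreasing, so $G(x)\ge x$.

*Case $n\ge4$.* We have
$$(1+x)(1+2x)(1+3x)-24x^2=(1-x)(1+7x-6x^2)\ge0 .$$
So the first three factors in (11) have product at most $x$, and $F(x)\le x\le G(x)$.

*Case $n=3$.* Here (11) gives
$$F(x)\le x+x(1-x)\frac{2x-1}{(1+x)(1+2x)}\le x+\frac{x(1-x)}6,$$
because $(1+x)(1+2x)-6(2x-1)=(1-x)(7-2x)\ge0$.

Since $Y\le1$, the function $(2+x)(1+Y+x)^{\alpha-2}$ is decreasing. Comparing with the density proportional to $1/(2+x)$, we get $G(x)\ge\ln(1+x/2)/\ln(3/2)$. It remains to show that
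$$\chi(x)=\frac{\ln(1+x/2)}{\ln(3/2)}-x-\frac{x(1-x)}6$$
is nonnegative on $[0,1]$. We have $\chi(0)=\chi(1)=0$, and $\chi'$ is convex. Also $\chi'(1)=\frac1{3\ln(3/2)}-\frac56<0$, since $\ln(3/2)>2/5$. Thus $\{\chi'<0\}$ is an interval containing 1. So $\chi$ first increases and then decreases, and $\chi\ge0$. ∎

## Appendix B. Proof of Theorem 8

We raise a common cap $y$ on the $w_l$ from 0 to $\infty$. Both sides of each inequality will be written as integrals over $y$, and we compare the integrands. Put
$$\bar w_l=\min\{w_l,y\},\qquad\bar W=\sum_l\bar w_l,\qquad x_l=\bar w_l/y\in[0,1].$$
Evaluated at $\bar w$, the expressions in (2) are continuous and piecewise smooth in $y$, and they vanish at $y=0$. Integrating their derivatives gives
$$\sigma(\theta)=\sum_i\int_0^{w_i}\alpha\bar W^{\alpha-1}dy,\qquad p(\theta)=\sum_i\int_0^{w_i}\alpha\sum_{j\ne i}\Big[(\bar W-\bar w_j)^{\alpha-1}-\bar W^{\alpha-1}\Big]dy.\tag{12}$$

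**A bound common to both parts.** Let $h$ be positive and nonincreasing on $[0,\infty)$. By (6),
$$\sum_{k=2}^nk(k-1)h(k-2)L_k=\frac{n(n-1)}A\int_{\{I,J\text{ active}\}}h(K-2)\,d\mu.\tag{13}$$

Condition on $I=i$ and $T_i=s$, which has density $b(s)^{n-1}e^{-s}$. Substitute $\tau=s/y$. For each $i$, the measure of $(s,y)$ becomes
$$\rho_{n-1}(ds)\;\alpha y^{\alpha-1}dy .$$
Agent $i$ is active exactly when $y\le w_i$. The other clocks are independent exponentials conditioned to be at most $s$. Agent $l\ne i$ is active exactly when $T_l\le sx_l$, which has probability $q(s,x_l)$.

At the profile $e_n$, agent $I$ is active exactly when all agents are. Hence (5) shows that $\rho_{n-1}$ has mass $A/n$. In other words, $(n/A)\rho_{n-1}=\pi_{n-1}$.

Fix $j\ne i$. The event that $J=j$ and $j$ is active says that all $n-1$ remaining clocks are at most $sx_j$ and that $T_j$ is the largest of them. Its conditional probability is
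$$\frac{q(s,x_j)^{n-1}}{n-1}.$$
Condition further on this event and on $T_j=s'\le s$. The other $n-2$ agents are then active independently, with probabilities
$$\min\left\{1,\frac{1-e^{-sx_l}}{1-e^{-s'}}\right\}\ \ge\ q(s,x_l).$$

Let $\xi_l$ be independent Bernoulli variables with means $q(s,x_l)$, and put $B_{ij}(s)=\sum_{l\ne i,j}\xi_l$. Since $h$ is nonincreasing, (13) gives
$$\sum_{k=2}^nk(k-1)h(k-2)L_k\ \le\ \sum_i\int_0^{w_i}\alpha y^{\alpha-1}H_i(y)\,dy,\tag{14}$$
where
$$H_i(y)=\sum_{j\ne i}\int q(s,x_j)^{n-1}\,\mathbb Eh(B_{ij}(s))\,\pi_{n-1}(ds).\tag{15}$$
In what follows, $0<y<w_i$, so that $x_i=1$.

**Proof of (a).** Take $h(z)=(z+2)^{\alpha-1}/(z+1)$. Then $k(k-1)h(k-2)=k^\alpha$. Put $B_i(s)=\sum_{l\ne i}\xi_l$. Using $q^{n-1}\le q$,
$$\sum_{j\ne i}q(s,x_j)^{n-1}\,\mathbb Eh(B_{ij})\ \le\ \mathbb E\sum_{j\ne i}\xi_jh(B_{ij})\ =\ \mathbb E\big[(1+B_i)^{\alpha-1}\mathbf 1\{B_i\ge1\}\big]\ \le\ \mathbb E(1+B_i)^{\alpha-1}.$$
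Apply Theorem 7 with $\pi=\pi_0$ and $\lambda=\pi_{n-1}$. Here $\phi$ is proportional to $b^{n-2}$, and $f(z)=(1+z)^{\alpha-1}$ by (10). We obtain
$$H_i(y)\le\Big(1+\sum_{l\ne i}x_l\Big)^{\alpha-1}=(\bar W/y)^{\alpha-1}.$$
Substituting in (14) and using (12) proves (a).

**Proof of (b).** Take $h(z)=(1+z)^{\alpha-1}-(2+z)^{\alpha-1}$. By (10), it is positive and decreasing. Also $k(k-1)h(k-2)=p_k$.

Fix $j\ne i$ with $x_j>0$; the other terms of (15) vanish. Put $Y=\sum_{l\ne i,j}x_l\le n-2$. Apply Theorem 7 with $\pi=\pi_1$ and
$$\lambda(ds)=\frac{q(s,x_j)^{n-1}}{F(x_j)}\,\pi_{n-1}(ds).$$
Here $\phi(s)$ is proportional to $b(s)^{n-3}q(s,x_j)^{n-1}$, which is nondecreasing because $n\ge3$. By (10), $f$ is a positive multiple of $h$. So the $j$th term of (15) is at most $F(x_j)h(Y)$. By Lemma 14,
$$F(x_j)h(Y)\ \le\ (1+Y)^{\alpha-1}-(1+Y+x_j)^{\alpha-1}\ =\ y^{1-\alpha}\Big[(\bar W-\bar w_j)^{\alpha-1}-\bar W^{\alpha-1}\Big].$$
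Summing over $j$, substituting in (14) and using (12) proves (b). ∎
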